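# Exact Conditions and Tight Bounds for Maximally Permissive Similarity Control of Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. proved that saturated $(G,R)$-automata are maximally permissive supervisors for the similarity control problem. They deduced that Takai's construction is correct for image-finite specifications, and left the case of finite plants as a conjecture. This paper replaces both sufficient conditions by exact ones. A solution is maximally permissive iff it is *weakly saturated*, a notion independent of the representation of its states. For a plant that can perform at least one event, Takai's construction is correct for all specifications and all choices of uncontrollable events iff the plant has finitely many initial states and is *finitely merging*. This proves the conjecture. The specifications for which the construction is always correct are also characterized. For finite plants and specifications with state sets $X$ and $Z$, every maximally permissive supervisor may need $2^{(|X|-1)(|Z|-1)}$ states, and deciding maximal permissiveness is EXPTIME-complete, even for a fixed two-state plant. Finally, a maximally permissive supervisor under partial observation is given for every solvable instance, finite or not.

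## I. Introduction

Supervisory control theory [12] studies how to restrict a discrete event system, the plant, so that it meets a specification without blocking uncontrollable events. When the plant $G$ and the specification $R$ are nondeterministic automata, it is natural to require that $R$ simulate the supervised plant. This is the similarity control problem.

Kushi and Takai [7] characterized its solvability, and Takai [13] constructed a candidate maximally permissive supervisor $(G,R)^\uparrow$. Later work treats partial observation [9], [10], nonblockingness [11] and required events [15]. For language specifications, the verification of maximality was studied in [16].

The closest work is that of Wang, Zhu, van Glabbeek, Takai, Zhang and Tan [14]. They showed that $(G,R)^\uparrow$ can fail on infinite automata. Their main theorem states that every *saturated* $(G,R)$-automaton is maximally permissive, and it follows that $(G,R)^\uparrow$ is correct when $R$ is image-finite. They note that saturation is only sufficient, that it depends on the representation of states, and that their tests take exponential time. They also record a reviewer's conjecture that $(G,R)^\uparrow$ is correct whenever $G$ is finite. The corresponding failure under partial observation is exhibited there but not repaired.

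This paper makes the following contributions.

1. Saturation is weakened to a necessary and sufficient condition for an arbitrary solution to be maximally permissive (Theorem 1). This is a local form of the simulation test in the conclusion of [14], and it is our basic tool.
2. We determine the plants for which $(G,R)^\uparrow$ is correct for every specification, and the specifications for which it is correct for every plant (Theorems 2 and 3). Both statements range over all solvable instances and all choices of uncontrollable events. The first proves the conjecture. The second goes beyond image-finiteness, and covers cases in which $(G,R)^\uparrow$ is not saturated.
3. For finite automata, the exponential costs in [13], [14] are unavoidable. Maximally permissive supervisors may need $2^{(|X|-1)(|Z|-1)}$ states, while $2^{|X||Z|}$ always suffice (Theorem 4). Recognizing them is EXPTIME-complete (Theorem 5).
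4. The construction under partial observation is repaired for arbitrary automata (Theorem 6). In that setting the analogue of the conjecture is false.

Section II fixes notation. Sections III–VI treat these four points in order, and Section VII concludes.

## II. Preliminaries

An automaton $G=(X,\Sigma,\longrightarrow,X_0)$ has an arbitrary state set $X$, a finite event set $\Sigma$, transitions ${\longrightarrow}\subseteq X\times\Sigma\times X$ and a nonempty set $X_0$ of initial states. For $s\in\Sigma^*$, let $Reach_G(s)$ be the set of states reached from $X_0$ by $s$; these states are called $s$-reachable. Put $L(G)=\{s:Reach_G(s)\ne\emptyset\}$. The set $\Sigma$ is partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$.

**Convention.** The plant $G$, supervisor $S$ and specification $R$ have state sets $X,Y,Z$ and initial state sets $X_0,Y_0,Z_0$. For $W\subseteq X\times Z$, put $W(x)=\{z:(x,z)\in W\}$. The axiom of choice is assumed.

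**Definition 1.** The automaton $S\|G$ has states $Y\times X$ and initial states $Y_0\times X_0$, with $(y,x)\xrightarrow{\sigma}(y',x')$ iff $y\xrightarrow{\sigma}y'$ and $x\xrightarrow{\sigma}x'$. The supervisor $S$ is *admissible* if, for every reachable $(y,x)$ and $\sigma\in\Sigma_{uc}$, $x\xrightarrow{\sigma}$ implies $y\xrightarrow{\sigma}$.

**Definition 2.** A relation $\Phi$ between the states of two automata *transfers* $\sigma$ if $(p,q)\in\Phi$ and $p\xrightarrow{\sigma}p'$ imply $q\xrightarrow{\sigma}q'$ for some $q'$ with $(p',q')\in\Phi$. The greatest relation transferring all events is written $\preceq$. We write $\mathcal A\sqsubseteq\mathcal B$ if every initial state $p$ of $\mathcal A$ satisfies $p\preceq q$ for some initial state $q$ of $\mathcal B$.

Let $W^\uparrow\subseteq X\times Z$ be the greatest relation transferring all uncontrollable events. A set $W\subseteq W^\uparrow$ is *initial* if $W(x_0)\cap Z_0\neq\emptyset$ for all $x_0\in X_0$. A *selector* is an initial set that is the graph of a function $X_0\to Z_0$. Every initial set contains a selector. We write $G\sqsubseteq_{uc}R$ if $W^\uparrow$ is initial.

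The solutions and the maximally permissive solutions are
$$SP(G,R)=\{S: S\text{ is admissible and }S\|G\sqsubseteq R\},$$
$$MSP(G,R)=\{S\in SP(G,R): S'\|G\sqsubseteq S\|G\text{ for all }S'\in SP(G,R)\}.$$
A solution exists iff $G\sqsubseteq_{uc}R$ [7].

For $W,W'\subseteq W^\uparrow$, write $W\Rightarrow_\sigma W'$ if, whenever $(x,z)\in W$ and $x\xrightarrow{\sigma}x'$, there is $z\xrightarrow{\sigma}z'$ with $(x',z')\in W'$. This is the predicate *match* of [15]. It is preserved by shrinking $W$ and by enlarging $W'$.

Let $N(W,\sigma)$ consist of those $W'$ with $W\Rightarrow_\sigma W'$ in which every pair is a componentwise $\sigma$-successor of a pair in $W$. Deleting the other pairs shows that every $W'$ with $W\Rightarrow_\sigma W'$ contains a member of $N(W,\sigma)$. Clause (4-b) of [14] says exactly that $N(W,\sigma)\ne\emptyset$. The definitions of [13], [14] can therefore be stated as follows.

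**Definition 3** [13]. The automaton $(G,R)^\uparrow$ has state set $\wp(W^\uparrow)$. Its initial states are the initial sets $W\subseteq X_0\times Z_0$ with $|W|=|X_0|$. It has a transition $W\xrightarrow{\sigma}W'$ iff

- (3-a) $x\xrightarrow{\sigma}$ for some $(x,z)\in W$, and
- (3-b) $W'$ is $\subseteq$-minimal subject to $W\Rightarrow_\sigma W'$.

**Definition 4** [14]. A *saturated $(G,R)$-automaton* is an automaton with state set $\wp(W^\uparrow)$ such that

- (4-a) its initial states are initial subsets of $X_0\times Z_0$ and include all selectors;
- (4-b) every $\sigma$-successor of a reachable state $W$ lies in $N(W,\sigma)$;
- (4-c) if $W$ is reachable, (3-a) holds and $W'\in N(W,\sigma)$, then $W\xrightarrow{\sigma}V$ for some $V\subseteq W'$.

If $G\sqsubseteq_{uc}R$, such an automaton is a solution [14, Theorem 1] and is maximally permissive [14, Theorem 2].

## III. Weakly Saturated Supervisors

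Saturation identifies each supervisor state with a set $W$, and asks for a successor that is independent of the move made by the plant. The next definition drops both requirements.

**Definition 5.** A supervisor $S$ is *weakly saturated* if there is a set $\Theta\subseteq\wp(W^\uparrow)\times X\times Y$ such that

- (5-a) for every selector $W_0$ and $x_0\in X_0$, there are $V\subseteq W_0$ and $y_0\in Y_0$ with $(V,x_0,y_0)\in\Theta$;
- (5-b) if $(W,x,y)\in\Theta$, $x\xrightarrow{\sigma}x'$ and $W\Rightarrow_\sigma W'$, there are $V\subseteq W'$ and $y\xrightarrow{\sigma}y'$ with $(V,x',y')\in\Theta$.

We need three lemmas. The first is the standard fact that composition is a greatest lower bound for simulation.

**Lemma 1.** $\mathcal A\|G\sqsubseteq\mathcal B\|G$ iff $\mathcal A\|G\sqsubseteq\mathcal B$.

*Proof.* Projection gives $\mathcal B\|G\sqsubseteq\mathcal B$, which proves necessity. For sufficiency, use the simulation $\{((a,x),(b,x)):(a,x)\preceq b\}$. ∎

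The second lemma is essentially contained in [7] and [15, Lemma 4].

**Lemma 2.** Let $S\in SP(G,R)$, and put
$$\lambda(y)=\{(x,z):(y,x)\text{ is reachable in }S\|G\text{ and }(y,x)\preceq z\}.$$
Then $\lambda(y)\subseteq W^\uparrow$, the set $\lambda(y_0)$ is initial for each $y_0\in Y_0$, and $y\xrightarrow{\sigma}y'$ implies $\lambda(y)\Rightarrow_\sigma\lambda(y')$.

*Proof.* Let $(x,z)\in\lambda(y)$, $x\xrightarrow{\sigma}x'$ and $y\xrightarrow{\sigma}y'$. Then $(y',x')$ is reachable, and $(y',x')\preceq z'$ for some $z\xrightarrow{\sigma}z'$. Thus $(x',z')\in\lambda(y')$.

If $\sigma\in\Sigma_{uc}$ and $x\xrightarrow{\sigma}x'$, admissibility supplies such a $y'$. Hence $\bigcup_y\lambda(y)$ transfers all uncontrollable events and lies in $W^\uparrow$. Finally, $\lambda(y_0)$ is initial because $S\|G\sqsubseteq R$. ∎

For $G\sqsubseteq_{uc}R$, let $\mathcal U$ be the automaton with states $\wp(W^\uparrow)$, transitions $\Rightarrow_\sigma$, and all initial sets as initial states. It is a slight variant of the supervisor in [14, Corollary 3].

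**Lemma 3.** Let $G\sqsubseteq_{uc}R$. Then $\mathcal U\in MSP(G,R)$, and every $S\in SP(G,R)$ satisfies $S\sqsubseteq\mathcal U$. Such an $S$ is maximally permissive iff $\mathcal U\|G\sqsubseteq S$.

*Proof.* We have $W\Rightarrow_\sigma W^\uparrow$ for all $W\subseteq W^\uparrow$ and $\sigma\in\Sigma_{uc}$, so $\mathcal U$ is admissible. The relation $\{((W,x),z):(x,z)\in W\}$ shows that $\mathcal U\|G\sqsubseteq R$.

By Lemma 2, the graph of $\lambda$ shows that $S\sqsubseteq\mathcal U$. Hence $S\|G\sqsubseteq\mathcal U\|G$. The last assertion follows from transitivity and Lemma 1. ∎

**Theorem 1.** Let $G\sqsubseteq_{uc}R$ and $S\in SP(G,R)$. Then $S\in MSP(G,R)$ iff $S$ is weakly saturated.

*Proof.* If $S\in MSP(G,R)$, then $\mathcal U\|G\sqsubseteq S$ by Lemma 3. So $\Theta=\{(W,x,y):(W,x)\preceq y\}$ satisfies Definition 5.

Conversely, given $\Theta$, put
$$\Psi=\{((W,x),y):(V,x,y)\in\Theta\text{ for some }V\subseteq W\}.$$
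Every initial set contains a selector. Hence, by (5-a), $\Psi$ relates each initial state of $\mathcal U\|G$ to an initial state of $S$.

Let $V$ witness $((W,x),y)\in\Psi$, and let $(W,x)\xrightarrow{\sigma}(W',x')$. Then $V\Rightarrow_\sigma W'$, so (5-b) gives $y\xrightarrow{\sigma}y'$ with $((W',x'),y')\in\Psi$. Thus $\mathcal U\|G\sqsubseteq S$, and Lemma 3 applies. ∎

Theorem 2 of [14] is the special case $\Theta=\{(W,x,W):W\text{ is reachable and }W(x)\ne\emptyset\}$. Indeed, (4-a) gives (5-a), while (4-b) and (4-c) give (5-b).

Other choices of $\Theta$ certify much smaller supervisors. Call $G$ *uniform* if any two states reached by the same word enable the same uncontrollable events. This holds if $G$ is deterministic or $\Sigma_{uc}=\emptyset$. For uniform plants, single pairs of $W^\uparrow$ suffice as supervisor states, much as when the plant state is observed [6].

**Proposition 1.** Let $G$ be uniform and $G\sqsubseteq_{uc}R$. Let $P$ be the restriction of $G\|R$ to the states in $W^\uparrow$. Then $P\in MSP(G,R)$.

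*Proof.* Projection gives $P\|G\sqsubseteq R$. Let $((x,z),x_1)$ be reachable in $P\|G$, and let $x_1\xrightarrow{\sigma}$ with $\sigma\in\Sigma_{uc}$. By uniformity $x\xrightarrow{\sigma}$, so $(x,z)$ has a $\sigma$-successor in $W^\uparrow$. Hence $P$ is admissible.

The set $\Theta=\{(W,x,(x,z)):(x,z)\in W\}$ satisfies (5-a) with $V=W_0$. It satisfies (5-b) with $V=W'$, by the definition of $\Rightarrow_\sigma$. ∎

So for finite automata with $G$ uniform, $|X||Z|$ supervisor states suffice. Maximal permissiveness of a solution $S$ is then the polynomial-time test $P\|G\sqsubseteq S$.

## IV. The Exact Range of Takai's Construction

We first split clause (3-b) into one condition for each plant state. A set $T\subseteq Z$ is a *$\sigma$-cover* of $A\subseteq Z$ if every state in $A$ has a $\sigma$-successor in $T$. Minimality of covers refers to inclusion. Put
$$A(W,\sigma,x')=\{z:(x,z)\in W\text{ and }x\xrightarrow{\sigma}x'\text{ for some }x\}.$$

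**Lemma 4.** Let $W,W'\subseteq W^\uparrow$.

- (a) $W\Rightarrow_\sigma W'$ iff $W'(x')$ is a $\sigma$-cover of $A(W,\sigma,x')$ for every $x'$. Clause (3-b) holds iff all these covers are minimal.
- (b) A minimal $\sigma$-cover $T$ of $A$ consists of $\sigma$-successors of states in $A$, and $|T|\le|A|$.
- (c) If $W$ is $s$-reachable in $(G,R)^\uparrow$, then $W\subseteq Reach_G(s)\times Reach_R(s)$, and $W(x)\neq\emptyset$ for all $x\in Reach_G(s)$.

*Proof.* Part (a) restates the definition, which constrains the sets $W'(x')$ independently. For (b), each $t\in T$ is the only $\sigma$-successor in $T$ of some $z_t\in A$, since otherwise $t$ could be deleted. The map $t\mapsto z_t$ is injective. Part (c) holds for initial states and is preserved along transitions by (a) and (b). ∎

Saturation of $(G,R)^\uparrow$ requires a minimal cover inside every cover allowed by $W^\uparrow$. For maximal permissiveness, covers of the following special form are enough.

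**Definition 6.** A *cone* of $R$ is a set $\{z\in Z:p\preceq z\}$, where $p$ is a state of some automaton over $\Sigma$.

Each $W^\uparrow(x)$ is a cone: take $p=x$ in the automaton obtained from $G$ by deleting the controllable transitions.

**Lemma 5.** Let $G\sqsubseteq_{uc}R$. Suppose that, for every reachable state $W$ of $(G,R)^\uparrow$ and all $\sigma,x'$, each cone that is a $\sigma$-cover of $A(W,\sigma,x')$ contains a minimal $\sigma$-cover of that set. Then $(G,R)^\uparrow\in MSP(G,R)$.

*Proof.* Every selector is an initial state of $(G,R)^\uparrow$. All initial states and transitions of $(G,R)^\uparrow$ belong to $\mathcal U$, so $(G,R)^\uparrow\|G\sqsubseteq R$.

For admissibility, let $(W,x)$ be reachable and $x\xrightarrow{\sigma}$ with $\sigma\in\Sigma_{uc}$. Lemma 4(c) gives (3-a). Since $W\Rightarrow_\sigma W^\uparrow$, each cone $W^\uparrow(x')$ is a $\sigma$-cover of $A(W,\sigma,x')$. Choose a minimal cover $W'(x')$ inside it. Then $W\xrightarrow{\sigma}W'$ by Lemma 4(a).

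Now let $S\in SP(G,R)$, with $\lambda$ as in Lemma 2. Relate $(y,x)$ to $W$ if $W\subseteq\lambda(y)$ and, for some $s$, both $(y,x)$ and $W$ are $s$-reachable. An initial state $(y_0,x_0)$ is related to any selector contained in $\lambda(y_0)$.

Suppose that $(y,x)$ is related to $W$ through $s$, and let $(y,x)\xrightarrow{\sigma}(y',x_1)$. Again Lemma 4(c) gives (3-a), and Lemma 2 gives $W\Rightarrow_\sigma\lambda(y')$. Define $W'(x')$ for each $x'$ as follows.

- If $A(W,\sigma,x')=\emptyset$, put $W'(x')=\emptyset$.
- Otherwise $x'\in Reach_G(s\sigma)$ by Lemma 4(c), so $(y',x')$ is reachable. Hence $\lambda(y')(x')=\{z:(y',x')\preceq z\}$ is a cone. It is a $\sigma$-cover of $A(W,\sigma,x')$, and we choose a minimal cover $W'(x')$ inside it.

Then $W\xrightarrow{\sigma}W'$ and $W'\subseteq\lambda(y')$, so $(y',x_1)$ is related to $W'$. Thus $S\|G\sqsubseteq(G,R)^\uparrow$, and Lemma 1 completes the proof. ∎

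We now characterize the plants for which the construction always works.

**Definition 7.** A plant $G$ is *finitely merging* if $\{x\in Reach_G(s):x\xrightarrow{\sigma}x'\}$ is finite for all $s\in\Sigma^*$, $\sigma\in\Sigma$ and $x'\in X$.

**Theorem 2.** For any plant $G$, (a) implies (b), and (b) implies (c). If some initial state of $G$ has a transition, all three are equivalent.

- (a) $X_0$ is finite and $G$ is finitely merging.
- (b) $(G,R)^\uparrow\in MSP(G,R)$ for every $\Sigma_{uc}\subseteq\Sigma$ and every $R$ with $G\sqsubseteq_{uc}R$.
- (c) For $\Sigma_{uc}=\Sigma$, the automaton $(G,R)^\uparrow$ is admissible for every $R$ with $G\sqsubseteq R$.

*Proof.* Assume (a). We show by induction on $s$ that every $s$-reachable state $W$ of $(G,R)^\uparrow$ has all sets $W(x)$ finite. For initial states this follows from $|W|=|X_0|$.

Suppose it holds for $W$. By Lemma 4(c) and finite merging, $A(W,\sigma,x')$ is a finite union of finite sets. By Lemma 4(a,b), every $\sigma$-successor $W'$ of $W$ has all sets $W'(x')$ finite. This completes the induction.

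In particular, $A(W,\sigma,x')$ is finite for every reachable $W$. Any cover of a finite set contains a finite cover, and hence a minimal one. Lemma 5 gives (b). Clearly (b) implies (c).

Now suppose that some initial state has a transition and that (a) fails. Let $\Sigma_{uc}=\Sigma$. We refute (c) by adapting the counterexample of [14] to $G$. In both cases below, $R$ includes states $t_k$ $(k\in\mathbb N)$, each with a self-loop for every event.

*Case 1: $X_0$ is infinite.* Fix $x_0\xrightarrow{\sigma}x'$ with $x_0\in X_0$. Give $R$ initial states $r_i$ $(i\in\mathbb N)$ and transitions $r_i\xrightarrow{\tau}t_k$ for all $\tau\in\Sigma$ and $k\ge i$. Then $G\sqsubseteq R$ and $W^\uparrow=X\times Z$.

The set $W=X_0\times\{r_i:i\in\mathbb N\}$ has cardinality $|X_0|$, so it is an initial state of $(G,R)^\uparrow$. The $\sigma$-covers of $A(W,\sigma,x')=\{r_i:i\in\mathbb N\}$ are the sets containing infinitely many $t_k$, and none of them is minimal. Hence $W$ has no $\sigma$-successor, and admissibility fails at $(W,x_0)$.

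*Case 2: $G$ is not finitely merging.* Fix $s=\sigma_1\cdots\sigma_n$, $\sigma$, $x'$ and distinct states $x^0,x^1,\ldots\in Reach_G(s)$ with $x^i\xrightarrow{\sigma}x'$. For $0\le j\le n$, let $\Pi_j$ be the set of paths of $G$ that start in $X_0$ and are labeled $\sigma_1\cdots\sigma_j$. Write $end(\rho)$ for the last state of a path $\rho$. For $\rho\in\Pi_n$, put $h(\rho)=i$ if $end(\rho)=x^i$, and $h(\rho)=0$ if there is no such $i$.

The states of $R$ are these paths and the $t_k$, with $Z_0=\Pi_0$. The paths have the following transitions.

- For $j<n$, a path $\rho\in\Pi_j$ has a $\sigma_{j+1}$-transition to each of its extensions in $\Pi_{j+1}$. It also has a $\tau$-transition to $t_0$ for each $\tau\ne\sigma_{j+1}$.
- A path $\rho\in\Pi_n$ has transitions $\rho\xrightarrow{\tau}t_k$ for all $\tau\in\Sigma$ and $k\ge h(\rho)$.

Put $W_j=\{(end(\rho),\rho):\rho\in\Pi_j\}$. The relation $\bigcup_jW_j\cup(X\times\{t_k:k\in\mathbb N\})$ transfers all events. Hence $G\sqsubseteq R$, each $W_j$ lies in $W^\uparrow$, and $W_0$ is a selector.

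For $j<n$ we have $W_j\Rightarrow_{\sigma_{j+1}}W_{j+1}$. No pair can be deleted from $W_{j+1}$: if $\rho'$ extends $\rho$ by the state $x$, then $\rho'$ is the only $\sigma_{j+1}$-successor of $\rho$ in $W_{j+1}(x)$. Clause (3-a) holds since $\Pi_{j+1}\ne\emptyset$. So $W_n$ is $s$-reachable, and $(W_n,x^0)$ is reachable.

The set $A(W_n,\sigma,x')$ lies in $\Pi_n$, and $h$ is unbounded on it. Its $\sigma$-covers are therefore the sets containing infinitely many $t_k$. None is minimal, so admissibility fails at $(W_n,x^0)$. ∎

Every finite plant satisfies (a). This proves the conjecture stated in [14].

**Corollary 1.** If $G$ is finite and $G\sqsubseteq_{uc}R$, then $(G,R)^\uparrow\in MSP(G,R)$.

Condition (a) also holds for image-finite plants with finitely many initial states, and for rooted trees of arbitrary branching. For example, the infinitely branching palindrome generator in [14, Fig. 1] satisfies it. The image-finite model of the same system in [14, Fig. 2] does not.

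We turn to specifications.

**Definition 8.** A specification $R$ *has minimal covers* if, for all $s$, $\sigma$ and $A\subseteq Reach_R(s)$, every cone that is a $\sigma$-cover of $A$ contains a minimal $\sigma$-cover of $A$.

**Theorem 3.** For any specification $R$, the following are equivalent.

- (a) $R$ has minimal covers.
- (b) $(G,R)^\uparrow\in MSP(G,R)$ for every $\Sigma_{uc}\subseteq\Sigma$ and every $G$ with $G\sqsubseteq_{uc}R$.
- (c) For $\Sigma_{uc}=\Sigma$, the automaton $(G,R)^\uparrow$ is admissible for every $G$ with $G\sqsubseteq R$.

*Proof.* Lemmas 4(c) and 5 show that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails for $s=\sigma_1\cdots\sigma_n$, $\sigma$, $A$ and the cone $C=\{z:p\preceq z\}$. Then $A\ne\emptyset$, since $\emptyset$ is a minimal cover of $\emptyset$. For each $z\in A$, choose an $s$-labeled path $\rho_z(0),\ldots,\rho_z(n)=z$ of $R$ starting in $Z_0$.

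Let $G$ consist of the automaton containing $p$, together with fresh paths
$$(z,0)\xrightarrow{\sigma_1}\cdots\xrightarrow{\sigma_n}(z,n)\xrightarrow{\sigma}p\qquad(z\in A),$$
and put $X_0=A\times\{0\}$. Take $\Sigma_{uc}=\Sigma$, so that $W^\uparrow$ is $\preceq$ and $W^\uparrow(p)=C$. Since $C$ is a $\sigma$-cover of $A$, we have $(z,n)\preceq z$. Backward induction gives $(z,j)\preceq\rho_z(j)$ for all $j$. Thus $G\sqsubseteq R$.

Put $W_j=\{((z,j),\rho_z(j)):z\in A\}$. Then $W_0$ is a selector. By Lemma 4(a), $W_j\xrightarrow{\sigma_{j+1}}W_{j+1}$ for $j<n$, because a singleton cover of a singleton is minimal.

Now $A(W_n,\sigma,p)=A$. A $\sigma$-successor $W'$ of $W_n$ would give a minimal $\sigma$-cover $W'(p)\subseteq C$ of $A$, which does not exist. So admissibility fails at $(W_n,(z,n))$ for any $z\in A$. ∎

For countable specifications there is a simple sufficient test. A *ladder* in $R$ consists of a word $s$, an event $\sigma$, and states $z_i\in Reach_R(s)$ and $z'_k\in Z$ $(i,k\in\mathbb N)$ such that $z_i\xrightarrow{\sigma}z'_k$ iff $i\le k$. This is the pattern in the counterexample of [14]. The next corollary shows that every counterexample with a countable specification contains it.

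**Corollary 2.** Let $R$ be image-finite, or countable and without ladders. If $G\sqsubseteq_{uc}R$, then $(G,R)^\uparrow\in MSP(G,R)$.

*Proof.* Let $C$ be a $\sigma$-cover of $A\subseteq Reach_R(s)$. By Theorem 3, it suffices to find a minimal cover inside $C$.

If $R$ is image-finite, the intersection of a chain of covers is a cover, and Zorn's lemma applies. This is the argument of [14, Lemma 3].

For the other case we use a theorem of Banakh and van der Zypen [1, Theorem 1.1]. If $\mathcal E$ is a countable family of sets with countable union, then either $\mathcal E$ has a minimal subfamily with the same union, or there are points $a_i$ and members $E_k\in\mathcal E$ $(i,k\in\mathbb N)$ with $a_i\in E_k$ iff $i\le k$.

Apply this to the sets $\{z\in A:z\xrightarrow{\sigma}z'\}$ with $z'\in C$. The second alternative would be a ladder. In the first, choosing one $z'$ for each member of the subfamily gives a minimal $\sigma$-cover of $A$ inside $C$. ∎

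The following example shows that Theorem 3 cannot be obtained by proving saturation.

**Example 1.** Let $\Sigma=\{\sigma\}$. Let $R$ have initial states $z_i$ $(i\in\mathbb N)$ and transitions $z_i\xrightarrow{\sigma}z'_k$ $(k\ge i)$, $z_i\xrightarrow{\sigma}\top$ and $\top\xrightarrow{\sigma}\top$. Every cone contains $\top$, and $\{\top\}$ is a minimal cover of every nonempty set that has a cover. Hence $(G,R)^\uparrow\in MSP(G,R)$ for every plant $G$.

Now let $G$ have initial states $x_i$ $(i\in\mathbb N)$ and only the transitions $x_i\xrightarrow{\sigma}x'$. Consider the selector $W=\{(x_i,z_i):i\in\mathbb N\}$. The set $\{(x',z'_k):k\in\mathbb N\}$ lies in $N(W,\sigma)$ but contains no successor of $W$. So $(G,R)^\uparrow$ is not saturated.

## V. Tight Bounds for Finite Automata

By Lemma 3, a maximally permissive supervisor never needs more than $2^{|X||Z|}$ states. Proposition 1 might suggest that a better representation is always much smaller. We show that the exponent is asymptotically optimal, using the fooling set method [2].

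**Theorem 4.** For all $n,m\ge1$ there are $G\sqsubseteq_{uc}R$ over a fixed set of six events, with $|X|=n+1$ and $|Z|=m+1$, such that every $S\in MSP(G,R)$ has at least $2^{nm}$ states.

*Proof.* Let $\Sigma_c=\{a,c,f,g\}$ and $\Sigma_{uc}=\{u,v\}$. The plant has initial state $\hat x$ and further states $\xi_i$ $(i\in\mathbb Z_n)$. The specification has initial state $\hat z$ and further states $\zeta_j$ $(j\in\mathbb Z_m)$. The transitions are as follows.

| State | Self-loops | Other transitions |
|---|---|---|
| $\hat x$ | $a,c,f,g,u$ | $\hat x\xrightarrow{a}\xi_0$ |
| $\xi_i$ | $a,c,g,v$ | $\xi_i\xrightarrow{f}\xi_{i+1}$; $\ \xi_i\xrightarrow{c}\hat x$ if $i=0$ |
| $\hat z$ | $a,c,f,g,u$ | $\hat z\xrightarrow{a}\zeta_0$ |
| $\zeta_j$ | $a,c,f,v$ | $\zeta_j\xrightarrow{g}\zeta_{j+1}$; $\ \zeta_j\xrightarrow{c}\hat z$ if $j\ne0$ |

The $u$- and $v$-loops show that $W^\uparrow$ consists of $(\hat x,\hat z)$ and all pairs $(\xi_i,\zeta_j)$. In particular $G\sqsubseteq_{uc}R$. For $T\subseteq\mathbb Z_n\times\mathbb Z_m$, put
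$$W_T=\{(\hat x,\hat z)\}\cup\{(\xi_i,\zeta_j):(i,j)\in T\}.$$
Let the controllable events act on such sets $T$ by
$$T\cdot a=T\cup\{(0,0)\},\qquad T\cdot f=T+(1,0),\qquad T\cdot g=T+(0,1).$$
Let $T\cdot c=T$ if $(0,0)\notin T$, and leave it undefined otherwise.

From a pair in $W^\uparrow$, each plant transition has at most one match within $W^\uparrow$. The only unmatched one is $\xi_0\xrightarrow{c}\hat x$ at the pair $(\xi_0,\zeta_0)$. Hence, for $\sigma\in\Sigma_c$,
$$W_T\Rightarrow_\sigma W'\iff T\cdot\sigma\text{ is defined and }W_{T\cdot\sigma}\subseteq W'.$$
The least initial set is $W_\emptyset$. So a word $s\in\Sigma_c^*$ lies in $L(\mathcal U)$ iff $\emptyset\cdot s$ is defined.

Let $S\in MSP(G,R)$. Lemma 3 gives $L(\mathcal U)\cap L(G)\subseteq L(S)\subseteq L(\mathcal U)$. Since $\Sigma_c^*\subseteq L(G)$, the languages $L(S)$ and $L(\mathcal U)$ agree on $\Sigma_c^*$.

For $0\le i<n$ and $0\le j<m$, the word $f^{n-i}g^{m-j}af^ig^j$ adds $(i,j)$ to a set. The word $f^{n-i}g^{m-j}cf^ig^j$ is defined on a set iff $(i,j)$ is absent, and then leaves the set unchanged. Let $\alpha_T$ concatenate the words of the first kind for $(i,j)\in T$. Let $\beta_T$ concatenate those of the second kind for $(i,j)\notin T$. Then
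$$\alpha_T\beta_{T'}\in L(S)\iff T\subseteq T'.$$

For each $T$, choose a path of $S$ from an initial state labeled $\alpha_T\beta_T$, and let $y_T$ be its state after $\alpha_T$. If $y_T=y_{T'}$, then both $\alpha_T\beta_{T'}$ and $\alpha_{T'}\beta_T$ lie in $L(S)$, so $T=T'$. The $2^{nm}$ states $y_T$ are therefore distinct. ∎

Next we show that no exact criterion can be checked substantially faster than the one in Theorem 1. Encoding alternating computations in simulation games is a known technique for succinctly described systems [4], [8]. Here all three input automata are explicit, and the exponential memory is created by the uncontrollable events of a two-state plant.

**Theorem 5.** Deciding whether $S\in MSP(G,R)$, for finite $G$, $R$ and $S$, is EXPTIME-complete. For a fixed event set it can be done in time $2^{O(|X||Z|)}|Y|^{O(1)}$.

There is a fixed two-state plant $G^*$ over ten events for which the problem remains EXPTIME-hard, even when $S$ is known to be a solution. For $G^*$, no deterministic algorithm solves it in time $2^{o(|Z|)}|Y|^{O(1)}$.

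*Proof.* Membership in $SP(G,R)$ is a polynomial-time reachability and simulation test. By Lemma 3 it then remains to test $\mathcal U\|G\sqsubseteq S$. This gives the upper bounds, as in the conclusion of [14]. We prove the lower bounds.

*Machines.* Consider an alternating machine $M$ with $n\geq2$ binary tape cells, initial state $q_{in}$, initial tape $a_1\cdots a_n$, and head initially on the first cell. The head never leaves the tape, so we may regard the tape as circular. In a standard normal form, each state $q$ is of one of the following kinds.

- A *deterministic* state has instructions $\delta(q,b)=(q',c,m)$: on reading $b$, write $c$, move by $m\in\{-1,0,1\}$ and enter $q'$.
- An *existential* or *universal* state has two successor states $q^0,q^1$, and leaves the tape and head unchanged.
- An *accepting* state has no successors.

Rejection is implemented by looping. The accepting configurations form the least set containing those with an accepting state, the deterministic and existential ones with some successor in the set, and the universal ones with both successors in the set. The *rank* of an accepting configuration is the stage at which it enters this set.

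For $w\in\{0,1\}^n$ and $0\le j<n$, let $[q,j,w]$ be the configuration with state $q$, circular tape $w_1\cdots w_n$, and head on $w_{j+1}$. Configurations that differ by a rotation are identified.

*The plant.* Let $\Sigma_c=\{0,1\}^3$ and $\Sigma_{uc}=\{u,v\}$. An event $e=(b,b',d)$ is read as "read $b$, write $b'$, choose $d$". The plant $G^*$ has initial state $\hat x$ and a second state $\xi$. Its transitions are
$$\hat x\xrightarrow{u}\hat x,\qquad \xi\xrightarrow{v}\xi,\qquad \hat x\xrightarrow{e}\hat x,\qquad \hat x\xrightarrow{e}\xi,\qquad \xi\xrightarrow{e}\xi\qquad(e\in\Sigma_c).$$

*The supervisor.* The states of $S$ are $\top$, the loading states $\ell_0,\ldots,\ell_{n-1}$, and the pairs $(q,j)$ with $0\le j<n$. The initial state is $\ell_0$, and $\ell_n$ stands for $(q_{in},0)$.

The state $\top$ loops on all events, and every state has $u$- and $v$-transitions to $\top$. If $q$ is accepting, $(q,0)$ has no controllable transitions. The remaining transitions on $e=(b,b',d)$ are listed below. When the stated condition fails, $e$ leads only to $\top$.

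| State | Condition | Successors |
|---|---|---|
| $\ell_k$, $k<n$ | $b'=a_{k+1}$ | $\ell_{k+1}$ |
| $(q,j)$, $j>0$ | $b'=b$ | $(q,j-1)$ |
| $(q,0)$, $q$ deterministic, $\delta(q,b)=(q',c,m)$ | $b'=c$ | $(q',(m-1)\bmod n)$ |
| $(q,0)$, $q$ existential | $b'=b$ | $(q^d,n-1)$ |
| $(q,0)$, $q$ universal | $b'=b$ | $(q^0,n-1)$ and $(q^1,n-1)$ |

*The specification.* Let $R$ be the disjoint union of a copy of $S$ and an automaton with states $\hat z$ and $\zeta_{c,j}$, where $c\in\{0,1\}$ and $1\le j\le n$. Put $Z_0=\{\hat z,\ell_0\}$. The state $\hat z$ has a $u$-loop, and each $\zeta_{c,j}$ has a $v$-loop. For $e=(b,b',d)$, the transitions are
$$\hat z\xrightarrow{e}\hat z,\qquad \hat z\xrightarrow{e}\zeta_{b',n},\qquad \zeta_{c,j}\xrightarrow{e}\zeta_{c,j-1}\ \ (j>1),\qquad \zeta_{b,1}\xrightarrow{e}\zeta_{b',n}.$$

The supervisor $S$ always enables $u$ and $v$, and $S\|G^*\sqsubseteq S\sqsubseteq R$. So $S\in SP(G^*,R)$. The relation $W^\uparrow$ consists of $(\hat x,\hat z)$, the pairs $(\xi,\zeta_{c,j})$, and $X\times Y$.

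For a binary word $w$ of length $k\le n$, put
$$W_w=\{(\hat x,\hat z)\}\cup\{(\xi,\zeta_{w_i,\,n-k+i}):1\le i\le k\}.$$
The two selectors are $W_\varepsilon$ and $\{(\hat x,\ell_0)\}$.

For $e=(b,b',d)$, put $w\cdot e=wb'$ if $k<n$. Put $w\cdot e=w_2\cdots w_nb'$ if $k=n$ and $b=w_1$, and leave it undefined otherwise. From a pair in $W_w$, each plant transition has at most one match within $W^\uparrow$. Listing these matches gives
$$W_w\Rightarrow_eW'\iff w\cdot e\text{ is defined and }W_{w\cdot e}\subseteq W'.\tag{1}$$

Suppose that $|w|=n$, that $w\cdot e$ is defined, and that $e$ meets the condition in the table at $(q,j)$. Consider the configurations $[q',j',w\cdot e]$, where $(q',j')$ ranges over the $e$-successors of $(q,j)$.

- If $j>0$, there is one, and it equals $[q,j,w]$.
- If $j=0$, they are the unique successor, the $d$-th successor, or both successors of $[q,0,w]$, according as $q$ is deterministic, existential or universal. Indeed, after the rotation the old head cell has offset $n-1$, its right neighbor has offset $0$, and its left neighbor has offset $n-2$.

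**Claim.** $S\in MSP(G^*,R)$ iff $M$ does not accept.

Suppose that $M$ accepts. We show that $(W_w,\hat x)\not\preceq(q,j)$ whenever $[q,j,w]$ is accepting, where $(W_w,\hat x)$ is a state of $\mathcal U\|G^*$. We use lexicographic induction on the rank and $j$.

If $j=0$ and $q$ is accepting, then $(W_w,\hat x)$ enables $(w_1,w_1,0)$ by (1), while $(q,0)$ does not. Otherwise choose $e=(w_1,b',d)$ meeting the condition in the table. If $j=0$ and $q$ is existential, let $d$ select an accepting successor of smaller rank. By (1),
$$(W_w,\hat x)\xrightarrow{e}(W_{w\cdot e},\hat x).$$
Each response of $S$ either preserves the configuration and decreases $j$, or gives an accepting configuration of smaller rank. The induction hypothesis excludes every response.

The events $(0,a_1,0),\ldots,(0,a_n,0)$ lead from $(W_\varepsilon,\hat x)$ to $(W_{a_1\cdots a_n},\hat x)$, and they force $S$ from $\ell_0$ to $(q_{in},0)$. Hence $\mathcal U\|G^*\not\sqsubseteq S$, and $S\notin MSP(G^*,R)$ by Lemma 3.

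Suppose now that $M$ does not accept. Let $\Theta$ consist of the following triples, for all $x\in X$:

1. $(\emptyset,x,\top)$;
2. $(\{(x,y)\},x,y)$ for $y\in Y$;
3. $(W_{a_1\cdots a_k},x,\ell_k)$ for $0\le k<n$;
4. $(W_w,x,(q,j))$ whenever $[q,j,w]$ is not accepting.

Triples of kinds 2 and 3 give (5-a). Clause (5-b) is immediate for kind 1, and it follows from the definition of $\Rightarrow_\sigma$ for kind 2.

For kinds 3 and 4, an event that leads $S$ to $\top$ is answered by a triple of kind 1. This includes $u$ and $v$. For any other event $e$, (1) allows the choice $V=W_{w\cdot e}$, where $W_w$ is the first component of the triple.

From kind 3 we then reach kind 3, or kind 4 with the initial configuration of $M$. In kind 4, the state $q$ is not accepting. If $j>0$, the configuration is unchanged. If $j=0$, a nonaccepting deterministic or existential configuration has only nonaccepting successors, and a nonaccepting universal one has at least one. So $S$ has a response of kind 4.

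Thus $S$ is weakly saturated, and Theorem 1 proves the claim.

By [3], for a polynomial $p(k)\ge k$, every language decidable in deterministic time $2^{O(p(k))}$ is accepted by a fixed alternating machine using $O(p(k))$ cells on inputs of length $k$. For a fixed machine, our construction takes polynomial time and gives $|Y|,|Z|=O(n)$. Since EXPTIME is closed under complement, the problem is EXPTIME-hard.

Finally, the time hierarchy theorem [5] gives a language decidable in time $2^{O(k)}$ but not in time $O(2^k)$. For this language $n=O(k)$. An algorithm with running time $2^{o(|Z|)}|Y|^{O(1)}$ would decide it in time $2^{o(k)}$, a contradiction. ∎

## VI. Partial Observation

Let $\Sigma$ also be partitioned into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$. As in [9], [10], a *solution under partial observation* is an $S\in SP(G,R)$ such that $y\xrightarrow{\sigma}y'$ implies $y'=y$ whenever $\sigma\in\Sigma_{uo}$ and some $(y,x)$ is reachable. Maximal permissiveness is defined within this class. Put $\gamma_0=\Sigma_{uc}\cap\Sigma_{uo}$.

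In the construction of [9], [10], an initial state requires an initial set $W_1$ with $|W_1|=|X_0|$ and a set $\gamma$ with $\gamma_0\subseteq\gamma\subseteq\Sigma_{uo}$. It also requires a minimal $W_2\supseteq W_1$ such that $W_2\Rightarrow_\sigma W_2$ for all $\sigma\in\gamma$. The counterexample in [14] has an infinite plant. In contrast with Corollary 1, a one-state plant already suffices.

**Example 2.** Let $\Sigma=\Sigma_{uc}=\Sigma_{uo}=\{\tau\}$, and let $G$ be a single state $x$ with a $\tau$-loop. Let $R$ have initial state $z_0$ and transitions $z_i\xrightarrow{\tau}z_k$ for all $k>i\ge0$. The one-state supervisor with a $\tau$-loop is a solution under partial observation.

Necessarily $W_1=\{(x,z_0)\}$. The candidates for $W_2$ are the sets $\{x\}\times T$ with $T$ infinite and $z_0\in T$. None is minimal, so the construction of [9], [10] has no initial state.

Dropping minimality, as [14] does under full observation, leads to a repair. Let $\mathcal U_o$ have as states the pairs $(\gamma,W)$ with $\gamma_0\subseteq\gamma\subseteq\Sigma_{uo}$, $W\subseteq W^\uparrow$, and $W\Rightarrow_\sigma W$ for all $\sigma\in\gamma$. Such a state is initial if $W$ is an initial set. It has a $\sigma$-loop for each $\sigma\in\gamma$. For $\sigma\in\Sigma_o$, it has a $\sigma$-transition to each state $(\gamma',W')$ with $W\Rightarrow_\sigma W'$.

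**Theorem 6.** Let $G$ and $R$ be arbitrary automata with $G\sqsubseteq_{uc}R$. Then $\mathcal U_o$ is a maximally permissive solution under partial observation. A solution $S$ under partial observation is maximally permissive iff $\mathcal U_o\|G\sqsubseteq S$.

*Proof.* The pair $(\gamma_0,W^\uparrow)$ is an initial state, and every state has a transition to it on each observable uncontrollable event. The events in $\gamma_0$ loop everywhere. So $\mathcal U_o$ is admissible, and its unobservable transitions are self-loops. Forgetting $\gamma$ gives $\mathcal U_o\sqsubseteq\mathcal U$, and hence $\mathcal U_o\|G\sqsubseteq R$.

Let $S$ be a solution under partial observation. With $\lambda$ as in Lemma 2, put
$$\gamma(y)=\gamma_0\cup\{\sigma\in\Sigma_{uo}:y\xrightarrow{\sigma}y\}.$$
We check that $\lambda(y)\Rightarrow_\sigma\lambda(y)$ for $\sigma\in\gamma(y)$. If $y\xrightarrow{\sigma}y$, this is Lemma 2. Otherwise $\sigma\in\gamma_0$, and no $(x,z)\in\lambda(y)$ has $x\xrightarrow{\sigma}$, because admissibility would force a $\sigma$-loop at $y$. The condition then holds vacuously. So $(\gamma(y),\lambda(y))$ is a state of $\mathcal U_o$.

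Relate each reachable $(y,x)$ to this state. By Lemma 2, initial states are related to initial states, and observable transitions are matched. An unobservable transition fixes $y$ and has its label in $\gamma(y)$, so it is matched by a loop. Hence $S\|G\sqsubseteq\mathcal U_o$. Both assertions now follow from Lemma 1 and transitivity. ∎

## VII. Conclusion

Weak saturation characterizes the maximally permissive solutions of the similarity control problem for arbitrary automata. Theorems 2 and 3 identify the plants and the specifications on which Takai's construction is always correct, and in particular settle the conjecture on finite plants. For finite automata, exponential supervisor size and exponential verification time are unavoidable in the worst case, although both become polynomial for uniform plants.

The necessity proofs in Theorems 2 and 3 take all events to be uncontrollable. For a prescribed smaller set $\Sigma_{uc}$, our conditions remain sufficient, but we have not determined the exact classes. We leave this question open.
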